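# NEAR-EXPONENTIAL MONTE CARLO SEARCH WITH TWO WORKING POINTS FOR FUNCTIONS OF BOUNDED WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how the speed of global search on the $d$-dimensional cube depends on the number of stored observations. The objective is assumed to have *width* $K$: at each of $L$ scales, some sublevel set matches the cell around a target point, up to a factor $K$ in volume and overlap. Such functions can be discontinuous and can have competing wells at every scale.

We give an algorithm that reaches the scale of volume $2^{-L}$, with probability at least $2/3$, in $K^{O(1)}L\log^6(2L)$ evaluations. It uses comparisons, two working points and $O(\log^2(KL))$ control bits. A third point is needed only to report the best observation. For fixed $K$, order $L$ evaluations are necessary with any amount of memory. For fixed $K\ge 2^d$, comparison-based local sampling with one working point needs $\exp(\Theta(\sqrt L))$ evaluations.

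A parameter-free version of the algorithm has error at most $\exp(-n/\mathrm{polylog}\,n)$, almost surely for large $n$, on functions of near-optimality dimension zero and on Brownian paths. The constants and the degree in $K$ are large.

## 1 INTRODUCTION

Suppose that a Borel function $f$ on $A=[0,1)^d$, with infimum $f^*$, is evaluated at adaptively chosen points $t_1,t_2,\ldots$, and write
$$\Delta_n=\min_{i\le n}f(t_i)-f^*.$$
Calvin (1999) asked how fast $\Delta_n$ can tend to zero when only a fixed number $M$ of observations is kept. By chaining $M$ simple Monte Carlo searches he obtained polynomial rates, with an exponent that grows with $M$. His hypothesis requires the low values of $f$ to gather around a single point.

We answer the question, up to logarithmic factors in the exponent, for a class of functions whose low values may be spread over many wells at every scale. The class has one parameter, the width $K$, defined in Section 2. Reaching depth $L$ means observing a value in a sublevel set of volume about $2^{-L}$. For fixed $K\ge2^d$, in the model described below, the depth that can be guaranteed with $n$ evaluations is as follows.

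| Working points | Depth |
|---|---|
| one | of order $\log^2 n$ |
| two | at least of order $n/\log^6 n$ |
| unlimited | at most of order $n$ |

A polynomial rate corresponds to depth of order $\log n$. Thus nearly all the benefit of memory comes with the second point, even when there are far more than two wells.

Fast rates were previously available in two settings. The first has essentially one well at each scale, and there monotone one-point searches reach accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ steps (Nekrutkin and Tikhomirov 1993; Tikhomirov 2007). The second allows many wells and lets the memory grow. Following Munos (2011), Bartlett, Gabillon and Valko (2019) obtain error $\exp(-cn/\log n)$ at near-optimality dimension zero by retaining the best cells at each scale. For Brownian motion, the bounded-memory rates of Calvin (1997) are polynomial. The faster algorithms of Calvin, Hefter and Herzwurm (2017) and Grill, Valko and Munos (2018) keep all their observations.

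The closest work on saving space concerns branch and bound. Karp, Saks and Wigderson (1986) and Borst et al. (2023) explore a heap-ordered tree in nearly linear time with a slowly growing number of stored values. From Borst et al. we take the plan of recursing in a random subtree for as long as a depth-first check approves the result. In a heap, one threshold suffices for that check. Here the function supplies no lower bounds, and every scale needs its own threshold. Our main idea is that one well-placed point provides all these thresholds, through samples from the nested cells around it.

We use the following model. An *$M$-point search* stores $M$ pairs $(x_i,f(x_i))$, initially copies of one uniform observation. At each step it draws a point $z$ from a density $p$ satisfying
$$p(z)\le\Gamma\max_i\|z-x_i\|^{-d}. \tag{1}$$
It then compares $f(z)$ with the stored values and decides which pairs to keep. Here $\|\cdot\|$ is the maximum norm and $\Gamma\ge2^d$ is fixed. For suitable $\Gamma$, condition (1) allows uniform or isotropic Gaussian steps of any size from a stored point, including the steps of Calvin's algorithm. Decisions may depend on earlier locations and comparisons, but function values enter only through comparisons.

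The one-point lower bound allows all past locations and comparisons to be remembered. Our algorithm keeps only $O(\log^2 n)$ bits besides its two pairs, and hides nothing in the low-order digits of a point. As in Calvin (1999), the error is that of the best value observed. Reporting this value takes one extra slot, which the search never consults.

Section 2 states the assumption and its consequences for simple Monte Carlo search. Section 3 presents the two-point algorithm. Section 4 treats one point and unlimited memory, and Section 5 derives convergence rates. The letters $c,C$ denote positive constants that may change from line to line.

## 2 SIMPLE MONTE CARLO SEARCH IN A CELL

Halve $A$ repeatedly, cycling through the coordinates. The $2^j$ boxes obtained after $j$ rounds are the *cells of level $j$*. Each has volume $2^{-j}$ and an address of $j$ binary digits. Let $x[j]$ be the level-$j$ cell containing $x$. Put $S(\theta)=\{z:f(z)\le\theta\}$, and write $|\cdot|$ for volume.

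Let $K\ge2$ and $L\ge1$ be integers. We say that $f$ has *width $K$ to depth $L$* if there are $t\in A$ and $\theta_0,\ldots,\theta_L\in(-\infty,\infty]$ such that
$$|S(\theta_j)|\le K2^{-j},\qquad |S(\theta_j)\cap t[j]|\ge K^{-1}2^{-j},\qquad 0\le j\le L. \tag{2}$$
In the main example, $t$ is a minimizer and $\theta_j$ is the supremum of $f$ on $t[j]$. The second inequality is then automatic. The first limits the volume of the competing wells, but not their shapes or positions.

A run *succeeds* if it observes a value at most $\theta_L$. The algorithm is given only $K$ and $L$. Let $n_M(K,L)$ be the least number of evaluations with which some $M$-point search succeeds, with probability at least $2/3$, on every instance of (2). Define $n_\infty(K,L)$ in the same way for arbitrary randomized algorithms, which may use and remember exact values.

Replacing $\theta_j$ by $\max_{j\le i\le L}\theta_i$ preserves (2) and $\theta_L$, so we take the thresholds to be nonincreasing. Set $\theta_j=\infty$ for $j<0$. The first inequality of (2) holds for these $j$ too. Put
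$$\eta=\tfrac1{64},\qquad N=5K,\qquad h=\lceil\log_2(320K^2)\rceil,\qquad W=2NK\,2^{10h}.$$
Then $NK2^{-h}\le\eta$ and $W=O(K^{22})$.

A *probe* of a cell $u$ evaluates $N$ independent uniform points of $u$ and returns the least value $V(u)$. If $u$ has level $j$, then
$$P(V(u)\le\theta)\le N2^j\,|S(\theta)\cap u|. \tag{3}$$
For an integer $g\ge0$, say that $u$ has *grade $g$* if
$$P(V(u)>\theta_{j-gh})\le(3g+1)\eta .$$
A cell of grade $g$ also has every larger grade. A cell is *$g$-good* if it and all cells containing it have grade $g$. Since $(1-1/K)^N\le e^{-5}<\eta$, the cells $t[j]$ are $0$-good. Grades appear only in the analysis.

For $g\ge1$, a *$g$-trial* of a level-$j$ cell $u$ against a cell $w$ of level $j-gh$ consists of $r$ independent pairs of probes. The number $r$ is fixed in Section 3. The cell $u$ *passes* if the fraction of pairs with $V(u)>V(w)$ is at most $(3g-\frac12)\eta$. The trial is *accurate* if this fraction is within $\eta/2$ of $P(V(u)>V(w))$. By Hoeffding's inequality, a trial is inaccurate with probability at most $2e^{-r/8192}$. If $j<gh$, then $u$ passes without a trial. In that case it has grade $g$ automatically.

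**Lemma 1** *At each level $j\le L$, at most $W$ cells have grade $10$. Moreover, in an accurate $g$-trial of $u$ against $w$:*

*(i) if $u$ has grade $g-1$, then it passes, whatever $w$ is;*

*(ii) if $u$ passes and $w$ has grade $g'$, then $u$ has grade $g+g'$.*

*Proof.* A cell of grade 10 has $P(V(u)\le\theta_{j-10h})\ge1/2$. By (2) and (3), these probabilities sum to at most $NK2^{10h}=W/2$ over the level.

For (i), let $\theta=\theta_{j-(g-1)h}$. By (2) and (3),
$$P(V(u)>V(w))\le P(V(u)>\theta)+P(V(w)\le\theta)\le(3g-2)\eta+NK2^{-h}\le(3g-1)\eta .$$
For (ii), passing gives $P(V(u)>V(w))\le3g\eta$. Hence
$$P(V(u)>\theta_{j-gh-g'h})\le3g\eta+(3g'+1)\eta .\qquad\blacksquare$$

Part (i) says that any cell of the right size is a safe standard for pruning. Part (ii) says that a cell of low grade is a selective standard.

## 3 ADAPTIVE SEARCH WITH TWO POINTS

Call the two stored points $X$ and $Y$. The cells around $X$ serve as standards, while $Y$ explores. Moving $X$ to a cell found by $Y$ can cost one grade, and the main difficulty is to keep these losses from accumulating.

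With $c_0$ a sufficiently large absolute integer, set
$$\lambda=\lceil\log_2(KL)\rceil,\qquad r=c_0\lambda,\qquad J=rW,\qquad b=\lambda J .$$
For now we let the algorithm remember the addresses of certain cells, called *bookmarks*. In the proof of Theorem 1 they are replaced by short fingerprints.

There are four basic operations. In each, $0\le a\le k\le L$, and $X[a]$ is left unchanged.

**Sweep$_g(a,k)$.** Search the subcells of $X[a]$ depth first, down to level $k$, starting by entering $X[a]$. A half $u$ of an entered cell, with $u$ of level $j$, is entered if it passes a $g$-trial against $X[j-gh]$. *Abort* rather than enter more than $W(k-a+1)$ cells in all. The point $Y$ is kept in the current cell.

**Move$(a,k)$.** Draw $i$ uniformly from $\{1,\ldots,W\}$ and run Sweep$_1(a,k)$. If it enters an $i$th cell of level $k$, stop there and copy $Y$ to $X$.

**Return$(a,B)$**, for a bookmark $B\subset X[a]$ of level $k$. Run Sweep$_4(a,k)$. If it enters $B$, stop there and copy $Y$ to $X$. Otherwise the Return *fails*.

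**Test$_g(a,k)$**, for $g=1,2$. Run Sweep$_4(a,k)$. For each cell $w$ that is entered or contains $X[a]$, and whose level $i$ satisfies $a<i+gh\le k$, hold an additional $g$-trial of $X[i+gh]$ against $w$. The test is *passed* if the sweep does not abort and all the additional trials are passed.

**Lemma 2** *Suppose that all trials are accurate, and let $a\le m\le k$.*

*(i) If Sweep$_g(a,k)$ runs to completion, it enters every $(g-1)$-good subcell of $X[a]$ of level at most $k$.*

*(ii) If $X[m]$ is $g'$-good, every cell of level at most $m+1$ entered by Sweep$_g(a,k)$ is $(g+g')$-good. If also $m\ge k-1$ and $g+g'\le10$, the sweep enters at most $W$ cells per level and does not abort.*

*(iii) Suppose that Test$_g(a,k)$ is passed, that $z\in X[a]$, and that $z[m]$ is $g'$-good with $g'\le3$. Then $X[m]$ is $(g+g')$-good.*

*(iv) If $X[k]$ is $(g-1)$-good, then Test$_g(a,k)$ is passed.*

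*Proof.* Part (i) follows from Lemma 1(i). Part (ii) follows from Lemma 1(ii) and the count in Lemma 1.

For (iii), consider a level $j\le m$. If $j\le a$, then $X[j]=z[j]$. If $j<gh$, then $X[j]$ has grade $g$. Otherwise $z[j-gh]$ either contains $X[a]$ or is entered, by (i). So $X[j]$ passed a trial against it, and Lemma 1(ii) applies.

For (iv), the sweep does not abort by (ii), and the additional trials are passed by Lemma 1(i). ∎

The main procedure improves $X$ from level $k$ to level $k'$ while staying inside $X[a]$. It treats $X[k]$ as a guess for $t[k]$ and advances in at most $b$ pieces. It keeps the guess until a piece is rejected, so each wrong guess wastes only one piece.

**Extend$(a,k,k')$**, for $a\le k<k'$.

1. Set $\ell=k$ and $B=X[k]$. If $k'=k+1$, go to step 3.
2. Repeat the following until $\ell=k'$. If $b+J$ repetitions do not achieve this, end the call.
   - Put $\ell'=\min\{k',\ \ell+\lceil(k'-k)/b\rceil\}$ and call Extend$(k,\ell,\ell')$.
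   - If Test$_2(a,\ell')$ is passed, set $\ell=\ell'$ and $B=X[\ell']$. Otherwise perform Return$(a,B)$ and then Move$(a,\ell)$.
3. Repeat the following at most $J$ times.
   - Perform Move$(a,k')$.
   - If Test$_1(a,k')$ is passed, end the call. Otherwise perform Return$(a,B)$.

The variables $\ell,\ell',B$ are local to the call. A failed Return ends the current call at once. Note that Extend$(a,k,k')$ never changes $X[a]$.

The complete algorithm calls Extend$(0,0,L)$. It then runs Sweep$_1(0,L)$ and probes each level-$L$ cell that is entered.

**Theorem 1** *If $f$ has width $K$ to depth $L$, the algorithm succeeds with probability at least $2/3$. It always uses at most*
$$\nu(K,L)=CK^{68}L\log^6(2L)$$
*evaluations, where $C$ is absolute. It can be implemented as a two-point search that has $O(\log^2(KL))$ control bits and reads only the first $L$ address digits of each point.*

For the analysis, imagine the sweep in each Move$(a,k)$ continued to its end, and count the imagined trials among the trials. Call the Move *lucky* if its index $i$ equals the position of $t[k]$ among the level-$k$ cells entered. If there is no such position in $\{1,\ldots,W\}$, call it lucky if $i=1$. The index is independent of the continued sweep, so each Move is lucky with conditional probability $1/W$.

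Let $\mathcal E$ be the event that all trials are accurate and that no execution of step 2 or step 3 has its own first $J$ Moves all unlucky.

The next lemma shows that a call working under a wrong guess does limited damage. Its caller can therefore find the way back to a bookmark without a third point.

**Lemma 3** *On $\mathcal E$, if Extend$(a,k,k')$ starts with $X[k]$ $3$-good, then $X[k]$ is $6$-good throughout the call.*

*Proof.* Let $z$ be the initial value of $X$. We claim that every bookmark of this call lies in a $5$-good cell of level $k$. This is clear for the first bookmark. Each later one is set just after Test$_2$ is passed, so Lemma 2(iii) applies with this $z$ and $m=k$.

The recursive calls leave $X[k]$ unchanged. A Return either leaves $X$ unchanged or puts it in $B$. Every Move starts with $X\in B$, so by Lemma 2(ii) it leaves $X[k]$ $6$-good. ∎

**Lemma 4** *On $\mathcal E$, if Extend$(a,k,k')$ starts with $X[a]=t[a]$ and $X[k]$ $3$-good, then it ends with $X[k']$ $1$-good.*

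*Proof.* We use induction on $k'-k$. When $k'-k=1$, step 2 is skipped and no induction hypothesis is needed.

*Step 2.* We show that the following hold at the start of each repetition:

- $B$ has level $\ell$. It is $3$-good if $\ell=k$, and $2$-good if $\ell>k$.
- $X$ lies in $B$, or was obtained from a point of $B$ by one Move.

They hold initially. Assume that they hold at the start of some repetition. If $\ell>k$, then $X[\ell]$ is $3$-good, and by Lemma 3 it is $6$-good after the recursive call. If $\ell=k$, then $X[\ell]$ is $4$-good and the recursive call does not change it.

If the test is passed, the new bookmark is $2$-good, by Lemma 2(iii) with $z=t$. If it is not passed, the sweep of the Return cannot abort, by Lemma 2(ii) and $4+6\le10$. That sweep enters the $3$-good cell $B$, by Lemma 2(i). In both cases the two statements persist.

The sweep of the Move that follows a Return enters at most $W$ cells of level $\ell$, and $t[\ell]$ is among them. A lucky Move therefore makes $X[k]=t[k]$.

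Now suppose that $X[k]=t[k]$ at the start of a repetition. Then $X[\ell]$ is $3$-good, also when $\ell=k$. By induction, the recursive call ends with $X[\ell']$ $1$-good, and it leaves $X[k]$ unchanged. The test is passed by Lemma 2(iv). Consequently no test in step 2 fails after a lucky Move, and at most $J$ tests fail in all. Since $b$ passed tests suffice, step 2 ends with $\ell=k'$.

*Step 3.* At its start, $X\in B$, and $B$ is $3$-good and has level $k'$ or $k'-1$. By Lemma 2(i) and (ii), the sweep of the Move enters $t[k']$ among at most $W$ cells of level $k'$. After the Move, the cell of $X$ at the level of $B$ is $4$-good. So if the test is not passed, the Return succeeds and the same situation recurs.

After a lucky Move, $X[k']=t[k']$ and the test is passed by Lemma 2(iv). Hence some test is passed within $J$ repetitions. At that moment $X[k']$ is $1$-good, by Lemma 2(iii) with $z=t$. ∎

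*Proof of Theorem 1.*

*Cost.* A call at recursion depth $i$ has $k'-k\le\lceil L/b^i\rceil$. Therefore $i\le\lceil\log_bL\rceil\le\lambda$ and $b^i\le bL$. The number of calls at depth $i$ is at most
$$(b+J)^i=b^i(1+1/\lambda)^i\le eb^i .$$
For $i\ge1$, the quantity $k'-a$ of a call is at most the quantity $k'-k$ of its parent, and so at most $L/b^{i-1}+1$. Thus $k'-a$ sums to at most $6bL$ over each depth, and to at most $12\lambda bL$ over all calls.

Apart from its recursive calls, a call makes at most $9b$ sweeps. Each sweep involves $O(W(k'-a))$ entered cells and trials, including additional and imagined trials. So the total numbers of calls, entered cells and trials are bounded by a deterministic integer
$$T=O(\lambda b^2WL)=O(c_0^2\lambda^5W^3L).$$
A trial takes $2rN$ evaluations. The total cost is $O(K^{67}L\lambda^6)$, which is at most $\nu(K,L)$ for a suitable $C$.

*Success.* We have $T\le c_0^2\,2^{C\lambda}$ with $C$ absolute. Hence, for large $c_0$,
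$$P(\mathcal E^c)\le2Te^{-r/8192}+2T(1-1/W)^J\le\tfrac15 .$$
On $\mathcal E$, Lemma 4 shows that Extend$(0,0,L)$ leaves $X[L]$ $1$-good. By Lemma 2, the final sweep then enters $t[L]$. The probe of that cell exceeds $\theta_L$ with probability at most $\eta$.

*Two points.* The digits of $Y$ and a level counter determine the position of a depth-first search, so a sweep needs no stack. In every trial, one of the two cells can be taken as the current cell of $Y$, and the other contains $X$. (Trials against cells strictly containing $X[a]$ are held before the sweep starts.) Probe the first cell, keeping its best sample in $Y$. Then draw the $N$ samples of the second cell one at a time, compare each with $f(Y)$, and discard it. This determines the order of the two probe values.

Every sample $z$ is uniform on a cell $x[j]$ or on one of its halves, where $x$ is stored. Its density is at most $2^{j+1}$, and $\|z-x\|^d\le2^{d-1-j}$. So (1) holds.

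*Control bits.* A bookmark is used only to test equality with entered cells of its own level. Following Karp and Rabin (1987), choose $q$ uniformly from the first $10TL$ primes, and keep only the level of each bookmark and its address modulo $q$.

The run with full bookmarks is independent of $q$ and makes at most $T$ equality tests. A nonzero difference of addresses has fewer than $L$ prime factors. So the two runs coincide except with probability at most $1/10$. The total failure probability is at most $\frac15+\frac1{64}+\frac1{10}<\frac13$.

At most $\lambda+1$ calls are active at once. Each of them, and the current sweep, needs $O(\lambda)$ bits. ∎

## 4 ONE POINT AND UNLIMITED MEMORY

We first show that the second point is essential. A single point deep in one well is very unlikely to be compared with a point deep in another, so it has to choose between wells by guessing.

**Theorem 2** *Fix $d$, $\Gamma$ and $K\ge2^d$. There are constants $c,C>0$ such that, for all large $L$,*
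$$e^{c\sqrt L}\le n_1(K,L)\le e^{C\sqrt L}.$$

*Proof.* Put $s=\lceil\sqrt L\rceil\ge2$ and $m=\lfloor L/(ds)\rfloor$.

*The hard functions.* For $1\le i\le s$ let
$$Q_0(i)=[0,2^{-i})^d,\qquad Q_1(i)=[\tfrac12,\tfrac12+2^{-i})^d .$$
Define $f_\sigma$ for binary strings $\sigma$ by recursion, taking $f_\sigma=0$ for the empty string. Let $\sigma=(\sigma_1,\sigma')$. For $z\in Q_\beta(s)$, with $\beta\in\{0,1\}$, put
$$f_\sigma(z)=I_{\{\beta\ne\sigma_1\}}+\tfrac14f_{\sigma'}(z'),$$
where $z'$ is the image of $z$ under the dilation of $Q_\beta(s)$ onto $A$. For all other $z$, put $f_\sigma(z)=3-i/s$. Here $i$ is the largest index with $z\in Q_0(i)\cup Q_1(i)$, or $0$ if there is none. Values of the first kind are at most $7/4$, and values of the second kind lie in $(2,3]$.

Take $\sigma$ uniform on $\{0,1\}^{m+1}$. For $0\le l\le m+1$, the recursion produces $2^l$ *stage-$l$ cubes* of side $2^{-ls}$, whose positions do not depend on $\sigma$. Call the one indexed by $\sigma_1,\ldots,\sigma_l$ *correct*. By induction, every value inside a correct cube is smaller than every value outside it.

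Let $t$ lie in the correct cube of stage $m+1$, and let $\theta_j$ be the maximum of $f_\sigma$ on $t[j]$. Suppose that $j=d(ls+i)$ with $0\le i<s$. If $i=0$, then $S(\theta_j)$ is the correct stage-$l$ cube. If $i>0$, it is the copy of $Q_0(i)\cup Q_1(i)$ in that cube. In either case its volume is at most $2\cdot2^{-j}$. Rounding a general $j$ down to a multiple of $d$ shows that (2) holds with width $2^d$. Success requires an observation in the correct stage-$m$ cube.

*The lower bound.* Call two points *separated* if, for some $l$, they lie in the two different stage-$l$ cubes inside one cube of stage $l-1$.

If two points are not separated, the order of their values does not depend on $\sigma$. To see this, consider the last cube containing both. If it has stage $m+1$, the values are equal. Otherwise at least one of the points has a value of the second kind relative to that cube, and the order is determined by the positions.

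Given the stored point $x$ and a stage $l$, at most one cube is separated from $x$ at that stage. It has volume $2^{-lsd}$ and lies at distance at least $2^{-(l-1)s}/4$ from $x$. By (1), the new point is separated from $x$ with conditional probability at most $(m+1)\Gamma4^d2^{-sd}$.

Consider the modified run in which every comparison of separated points is reported as a tie. It is independent of $\sigma$, and it agrees with the true run until the first such comparison. The probability of success within $n$ evaluations is therefore at most
$$n\left(2^{-m}+(m+1)\Gamma4^d2^{-sd}\right).$$
Both terms in parentheses are at most $e^{-c\sqrt L}$, which proves the lower bound.

*The upper bound.* Go from level $0$ to level $L$ in at most $s$ jumps, each of length at most $s$. To jump from $j$ to $j'$, draw $v=\lceil2^{j'-j}/(2K)\rceil$ uniform points of $X[j]$ and keep the best of them as $X$. This needs only one stored point.

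Suppose that $X[j]=t[j]$. By (2), the probability that exactly one of these points lies in $S(\theta_{j'})$, and that this point lies in $t[j']$, is at least
$$v\,\frac{2^{j-j'}}{K}\left(1-(v-1)K2^{j-j'}\right)\ge\frac1{4K^2}.$$
So one descent takes at most $s2^s$ evaluations and succeeds with probability at least $(4K^2)^{-s}$. It suffices to make $2(4K^2)^s$ independent descents. ∎

The next bound adapts the standard argument for the LeadingOnes problem (Droste, Jansen and Wegener 2006). We include it to measure how far Theorem 1 is from optimal.

**Theorem 3** *If $L\ge\log_2K$, then $n_\infty(K,L)\ge KL/(16\log_2K)$.*

*Proof.* Let $\kappa=\lfloor\log_2K\rfloor$ and $m=\lfloor L/\kappa\rfloor$. Choose $t$ uniformly in $A$ and put
$$f(z)=-\max\{i\le m:z\in t[i\kappa]\}.$$
Then (2) holds with $\theta_j=-\lfloor j/\kappa\rfloor$, and success means observing a point of $t[m\kappa]$. After its budget is spent, let the algorithm continue by exhaustive search.

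For $1\le i\le m$, let $G_i$ count the distinct level-$i\kappa$ subcells of $t[(i-1)\kappa]$ visited before $t[i\kappa]$ is visited. Given $t[(i-1)\kappa]$, the right subcell is uniform among $2^\kappa$ possibilities, and a visit to a wrong one only eliminates it. Hence the $G_i$ are independent and uniform on $\{0,\ldots,2^\kappa-1\}$.

Success takes more than $\sum_iG_i$ evaluations. By symmetry, with probability at least $1/2$,
$$\sum_iG_i\ge \frac{m(2^\kappa-1)}2\ge \frac{KL}{16\log_2K}.\qquad\blacksquare$$

For fixed $K$, two points are therefore within a factor $O(\log^6L)$ of unlimited memory. Uniformly over $L\ge\log_2K$, the cost $n_2$ is bounded by a fixed polynomial in $n_\infty$.

## 5 CONVERGENCE RATES

The parameters $K$ and $L$ can be removed by restarting. In round $i=1,2,\ldots$, for every pair of powers of two $K\ge2$, $L\ge1$ with $\nu(K,L)\le2^i$, make $\lfloor2^i/\nu(K,L)\rfloor$ independent runs. This is a single two-point search, with $O(\log^2n)$ control bits after $n$ evaluations.

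Round $i$ involves at most $i^2$ pairs. So for large $n$, a round with $2^i\ge n/(C\log^2n)$ is completed within $n$ evaluations. Whenever (2) holds for powers of two $K$ and $L$, it follows that
$$P(\Delta_n>\theta_L-f^*)\le3^{-\lfloor n/(C\nu(K,L)\log^2n)\rfloor}. \tag{4}$$

Let $U_m^*$ be the best of $m$ independent uniform points, with ties going to the earliest. The hypothesis of Calvin (1999), transferred to the cube, is that $f$ has a unique minimizer $t^*$, lying in the interior, and that
$$m^{(1-\delta)/d}\|U_m^*-t^*\|\xrightarrow{P}0\quad\text{for every }\delta\in(0,1). \tag{5}$$

**Corollary 1** *The parameter-free search has the following properties.*

*(a) Suppose that (2) holds for all $j\ge0$, with fixed $K$ and $t$ and with $\theta_j\le f^*+C\rho^j$ for some $\rho\in(0,1)$. Then almost surely $\Delta_n\le\exp(-cn/\log^9n)$ for all large $n$, where $c$ depends on $K$ and $\rho$.*

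*(b) Let $f$ be a Brownian path on the unit interval. There are absolute constants $C,\gamma>0$ such that almost surely $\Delta_n\le\exp(-n/\log^Cn)$ for all large $n$, and $E\Delta_n\le\exp(-n^\gamma)$ for all large $n$.*

*(c) Suppose that (5) holds, and apply the search to $f$ translated modulo $1$ by a uniform random vector. Then for every $k\ge1$, $P(|S(f^*+\Delta_n)|>n^{-k})\to0$.*

Part (a) covers near-optimality dimension zero in the sense of Bartlett, Gabillon and Valko (2019), for our partition. Part (c) gives every polynomial speedup at once under Calvin's hypothesis, with no growth in $M$.

*Proof.* (a) Round $K$ up to a power of two, and let $L$ be the largest power of two below $c'n/\log^9n$. For small $c'$, the right side of (4) is at most $n^{-2}$. Apply the Borel–Cantelli lemma.

(b) Given the minimizer $t^*$, the processes $u\mapsto f(t^*\pm u)-f^*$ are Brownian meanders (Denisov 1984). A meander of length $\tau$ has density $\sqrt{\pi\tau/2}\,/R(\tau)$ with respect to a three-dimensional Bessel process $R$ started at zero (Imhof 1984). This density has second moment $\pi/2$. By the Cauchy–Schwarz inequality, an event of probability $p$ for $R$ has probability at most $\sqrt{\pi p/2}$ for the meander.

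Let $x\ge1$ and $y_j=(x2^{-j})^{1/2}$. By Gaussian tail bounds, $R$ exceeds $y_j$ before time $2^{-j}$ with probability at most $Ce^{-cx}$. The total time that $R$ spends in $[0,y_j]$ has the law of the exit time of linear Brownian motion from $(-y_j,y_j)$ (Ciesielski and Taylor 1962). So it exceeds $xy_j^2$ with probability at most $Ce^{-cx}$.

It follows that, except with probability $C(L+1)e^{-cx}$, condition (2) holds with
$$t=t^*,\qquad\theta_j=f^*+y_j,\qquad K\ge2x^2 .$$

For the almost sure bound, take $x$ to be a large multiple of $\log n$. Take $K$ and $L$ to be powers of two of orders $\log^2n$ and $n/\log^{146}n$. The exceptional probabilities and the bounds (4) are then summable in $n$.

For the mean, let $x=L$ be the largest power of two below $n^{1/140}$, and let $K=2x^2$. Then $P(\Delta_n>y_L)\le Ce^{-cx}$ for large $n$. Since $\Delta_n$ is at most the range of $f$, which is square integrable, the Cauchy–Schwarz inequality completes the proof.

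(c) Write $f$ for the translated function and $t$ for its minimizer. The point $t$ lies within $j^{-2}2^{-j/d}$ of the boundary of $t[j]$ with probability at most $4d/j^2$. Almost surely this happens for only finitely many $j$. Fix such a translation.

Fix $\epsilon>0$ and let $m=\lceil2^{(1+\epsilon)j}\rceil$. By (5), $P(U_m^*\in t[j])\to1$ as $j\to\infty$. Let $\theta_j$ be the least $\theta$ with $|S(\theta)|\ge1/m$. Then $U_m^*\in S(\theta_j)$ with probability at least $1-1/e$. For large $j$, a union bound therefore gives $|S(\theta_j)\cap t[j]|\ge1/(2m)$.

We also have $|S(\theta_j)|\le3\cdot2^{-j}$ for large $j$. Otherwise, since $|\{f<\theta_j\}|\le1/m$, the set $\{f=\theta_j\}$ would have volume greater than $2\cdot2^{-j}$. With probability at least $1/e-o(1)$, the best value would equal $\theta_j$. Given this, $U_m^*$ would be uniform on that set, and would miss $t[j]$ with probability at least $1/2$. This contradicts $P(U_m^*\in t[j])\to1$.

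Put $\theta_j=\infty$ for the finitely many remaining $j$. Then for large $L$, condition (2) holds with a power of two $K\le8\cdot2^{\epsilon L}$. Take $\epsilon=1/(600k)$, and let $L$ be the power of two in $[2k\log_2n,\,4k\log_2n)$. Then $\nu(K,L)=O(\sqrt n)$, so the right side of (4) tends to zero, while $|S(\theta_L)|\le3n^{-2k}$. Averaging over the translation gives the claim. ∎

The mean error bound in (b) is weaker than the bound available with growing memory (Grill, Valko and Munos 2018), and we obtain no limit distribution for the error. The constants in Theorem 1 are far too large for numerical use. It remains open whether a fixed number of points and polylogarithmically many control bits can achieve a cost that is nearly linear in $K$ as well as in $L$.
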